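# Optimal Logarithmic Regret in Finite-Context Bandits under Adversarial Drift That Preserves the Best Action

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A device that sends video to a cloud recognition service must learn the best transmission setting for each level of wireless contention and cloud congestion. Atan et al. proved logarithmic regret for this bandit problem when the recognition rates are constant in time and their minimum gap is known. We keep binary rewards and finitely many contexts, but let an adaptive adversary change the rates at every step. We require only that each context keep its best setting, with a lead bounded away from zero.

We give a policy that, in each context, asymptotically pays no more than the Lai–Robbins regret of the hardest stationary problem in the convex hull of the possible rate vectors. It knows neither these vectors, nor the gaps, nor the horizon. No policy that is consistent on stationary problems has a smaller worst-case coefficient. This coefficient is at most half of the one proved for Tsallis-INF. If the minimum gap is known, we attain the smaller optimal coefficient for that case, and a variant also improves the bound of Atan et al. at every horizon.

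***Index Terms***— multi-armed bandits, contextual learning, stochastically constrained adversary, Lai–Robbins bound

## 1. INTRODUCTION

Cloud-based face recognition succeeds or fails according to the bitrate and frame count chosen by the device, the contention in the wireless network, and the load on the server. Atan, Andreopoulos, Tekin and van der Schaar [1] model this as a bandit problem with $N$ settings, a set $\mathcal T$ of contention levels and a set $\mathcal G$ of congestion levels. Their main theorem bounds the regret after $K$ steps by

$$E[R(K)]\le|\mathcal G||\mathcal T|N\Big(1+\frac{4\ln K}{\Delta_{\min}^2}+2H_K^{(2)}\Big),\qquad H_K^{(2)}=\sum_{k\le K}k^{-2},\tag{1}$$

for an algorithm tuned with the minimum gap $\Delta_{\min}$.

That theorem needs the reported levels to determine the recognition rates. Yet illumination, pose and unreported traffic also move the rates, even when the best setting stays the same. We determine the optimal worst-case coefficient of $\ln K$ under such drift.

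### 1.1. Relation to Prior Work

For stationary rewards, the optimal coefficient is that of Lai and Robbins [2]. KL-UCB attains it [3], and refinements reach the right order of the second term [4]. A known gap lowers the coefficient, as a case of the Graves–Lai theory [5]. See [6] for two Gaussian arms, and [7] for the Bernoulli expression used below.

These guarantees do not cover drift. In fact, by a standard argument, every deterministic policy fails. With two settings, an adversary can give the setting about to be selected the rate $1/2$, while keeping either setting ahead by $1/4$ throughout. The two environments look identical, and their expected regrets add up to $K/4$.

Randomized policies do achieve logarithmic regret when a fixed action keeps a lead [8, 9, 10]. The case of constant gaps $\Delta_a$ is called the stochastically constrained adversarial regime. The best coefficient we know of there is $\sum_a1/\Delta_a+O(N)$, proved for Tsallis-INF by Zimmert and Seldin [10]. Even for small gaps this is twice the worst-case stationary lower bound.

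### 1.2. Contribution

Theorem 1 removes that factor and gives a Kullback–Leibler coefficient, with the gaps also allowed to vary. Theorem 2, a short consequence of the stationary lower bound, shows that this coefficient is optimal in the worst case over each compact set of rate vectors with a common, strictly best setting. Theorem 3 adds a bound below (1) at every horizon when the minimum gap is known. The stationary coefficients are not new. The new result is that they remain attainable under adversarial drift.

We borrow several ideas:

- Our bets come from the dual formula for the divergence in [11], combined with importance weighting as in [12]. For e-values in stationary bandits, see [13].
- Restarting a learner in blocks, with a direction fixed in each block, follows [14].
- Online saddle-point methods are used for stationary exploration in [15].
- Convex sets of distributions play a similar role in adversarial hypothesis testing [16].

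## 2. FORMALISM, ALGORITHM AND ANALYSIS

Let $\mathcal X=\mathcal T\times\mathcal G$ be the set of contexts and $\mathcal A$ the set of $N\ge2$ settings. At time $k$ the environment picks a context $x_k$ and a rate vector $\pi_k\in[0,1]^N$. It may randomize and may use the whole past. The device sees $x_k$, selects $a_k$ using fresh randomness, and receives a Bernoulli reward $Y_k$ with mean $\pi_{k,a_k}$.

We assume throughout that there are fixed settings $a_x^*$ and a number $\Delta_{\min}>0$ such that, almost surely,

$$\pi_{k,a^*_{x_k}}-\pi_{k,a}\ge\Delta_{\min}\quad\text{for all }k\text{ and all }a\ne a^*_{x_k}.\tag{2}$$

The device is given a number $\Delta\in[0,\Delta_{\min}]$, where $\Delta=0$ means no knowledge of the gap. In [1], $\pi_k$ is a fixed function of $x_k$ and $\Delta=\Delta_{\min}$.

**Definition 1 (Regret).** The regret, measured along the realized contexts and rates, is

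$$R(K)=\sum_{k=1}^K\big(\pi_{k,a^*_{x_k}}-\pi_{k,a_k}\big).$$

**Definition 2 (Stationary Coefficient).** Let $d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$, with $d(p,q)=\infty$ for $p<1\le q$. For a rate vector $\mu$ with unique best setting $a^*$, put

$$C(\mu)=\sum_{a\ne a^*}C_a(\mu),\qquad C_a(\mu)=\frac{\mu_{a^*}-\mu_a}{d(\mu_a,\mu_{a^*}+\Delta)}.$$

For $\Delta=0$ this is the Lai–Robbins coefficient. If $\delta=\mu_{a^*}-\mu_a\ge\Delta_{\min}$, Pinsker's inequality gives

$$C_a(\mu)\le\frac{\delta}{2(\delta+\Delta)^2}\le\frac1{2\Delta_{\min}}.\tag{3}$$

**Definition 3 (Difficulty).** Context $x$ has *difficulty at most* $\Gamma_x\ge0$ *at scale* $w$ if, almost surely, $C(\bar\pi)\le\Gamma_x$ whenever $\bar\pi$ is the average rate vector over $w$ or more consecutive visits to $x$.

For example, suppose the rate vectors of $x$ stay in a compact set $\mathcal S_x$ whose members satisfy (2). Then we can take $w=1$ and $\Gamma_x=\max_{\operatorname{conv}\mathcal S_x}C$.

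### 2.1. Drift-Robust Contextual Learning

The device runs a separate copy of the algorithm in each context. Within a context we index visits by $s$ and write $\pi_s,a_s,Y_s,a^*$.

Each setting $a$ has a *wealth* $W_a$, which measures the evidence that $a$ is not best. The device exploits when all other settings have log-wealth at least

$$c(s)=\ln s+2\ln\ln(s+2).$$

Otherwise it runs an exploration *campaign*. A campaign has an integer level $m\ge\max\{N,16\}$ and parameters

$$\rho=m^{-6},\qquad n=m^{24},\qquad L_m=\rho n^2=m^{42}.$$

The exponents are chosen for ease of verification. The campaign picks a *leader* $\ell$ and calls the other settings *challengers*. Over $n$ blocks of $n$ visits, it tries to add $L_m$ to the log-wealth of every challenger.

**Bets.** Let $\mathcal E_m$ be the set of triples $e=(\eta,u,v)$ of multiples of $1/m$ with $\eta\in[1/m,m]$, $u\in[1/m,1]$ and $v\in[1,m]$. Then $|\mathcal E_m|\le m^5$.

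At each visit, each challenger $a$ draws a bet $(\eta,u,v)$ and is selected with probability $P_a=\rho\eta$. The leader gets the remaining probability $P_\ell\ge1/2$. The wealth $W_a$ is then multiplied by

$$F=\begin{cases}u&\text{if }a_s=a,\ Y_s=1,\\ v&\text{if }a_s=a,\ Y_s=0,\\ 1+z&\text{if }a_s=\ell,\\ 1&\text{otherwise,}\end{cases}\qquad z=\frac{P_a}{P_\ell}\big[1-v+(v-u)(Y_s+\Delta)\big].\tag{4}$$

Here $|z|\le4\rho m^2\le1/2$, so $F>0$ and $|\ln F|\le\ln m$. Wealth changes in no other way.

**Choice of bets.** The following is done separately for each challenger $a$. Define

$$\phi(p,q;u,v)=p\ln u+(1-p)\ln v+1-v+(v-u)q,$$

$$I(e,\mu)=\eta\,\phi(\mu_a,\mu_\ell+\Delta;u,v),\qquad J(e,\mu)=\eta(\mu_\ell-\mu_a).$$

In units of $\rho$, $I$ measures the evidence gained and $J$ the regret paid. Given a *price* $\theta\in[0,m]$, the loss of a bet is

$$\Lambda_\theta(e,\mu)=J(e,\mu)+\theta\big(1-I(e,\mu)\big).$$

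These functions are affine in $\mu\in\mathbb R^N$. The slopes of $\Lambda_\theta$ in $\mu_a$ and $\mu_\ell$ are at most $m^3$ in absolute value.

We evaluate them at the unbiased estimate $\hat\pi_{s,b}=Y_s\mathbf 1\{a_s=b\}/P_b$. Since $\hat\pi_{s,a}\le m^7$ and $\hat\pi_{s,\ell}\le2$,

$$|I(e,\hat\pi_s)|\le m^9/2,\qquad|J(e,\hat\pi_s)|\le m^8,\qquad|\Lambda_\theta(e,\hat\pi_s)|\le m^{10}.\tag{5}$$

We use *exponential weights* over $M\le m^5$ options, for $n$ steps, with losses in $[-m^{10},m^{10}]$. An option with past total loss $\lambda$ gets probability proportional to $\exp(-\lambda m^{-10}\sqrt{2\ln M/n})$. By [17, Theorem 2.2], for every loss sequence, the average loss under these distributions exceeds that of the best option by at most

$$m^{10}\sqrt{2\ln M/n}\le1/m.\tag{6}$$

Each challenger runs this rule at two time scales.

- *Within block $i$*, the bet is drawn from an exponential-weights distribution $\omega_s$ on $\mathcal E_m$. It is restarted at the start of the block and uses the losses $\Lambda_{\theta_i}(e,\hat\pi_s)$.
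- *Across blocks*, the price $\theta_i$ is the mean of an exponential-weights distribution on $\{0,m\}$, restarted in each campaign. After block $i$, option $\theta$ incurs the loss $\theta(\langle\hat I\rangle_i-1)$.

Here $\hat I_s=\sum_e\omega_s(e)I(e,\hat\pi_s)$, and $\langle\cdot\rangle_i$ denotes the average over block $i$.

The prices keep all challengers advancing at the same pace. If the challengers were tested one after another, the adversary could show each one its own hardest rate vector.

> **Algorithm: Drift-Robust Contextual Learning** (one copy per context)
>
> **Input:** $\mathcal A$, $\Delta$.
>
> **Initialization:** $W_a=1$ for all $a$; $m=\max\{N,16\}$.
>
> **Repeat**, with $s$ the current visit:
>
> **If** some $a$ satisfies $\ln W_b\ge c(s)$ for all $b\ne a$, select such an $a$.
>
> **Else** run a complete campaign, starting with this visit:
>
> 1. For $m$ visits, select a setting uniformly at random. Let $\ell$ be one with the most successes in these visits.
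> 2. In each block $i=1,\dots,n$, fix the prices. For $n$ visits, draw the bets, select a setting according to $P$, apply (4), and update the bet distributions. Then update the price distributions.
> 3. Set $m\leftarrow m+1$.

### 2.2. Analysis of Drift-Robust Contextual Learning

Fix $K$ and a context $x$ of difficulty at most $\Gamma$ at scale $w$. By (3) we may assume $\Gamma\le N/(2\Delta_{\min})$.

Modify the environment after time $K$ so that it presents $x$ forever, with rate 1 for $a^*$ and rate 0 for the other settings. This leaves $R(K)$ unchanged and preserves (2). The added vector has $C=0$, so at most one block of length $n\ge w$ can violate $C(\langle\pi\rangle_i)\le\Gamma$.

It suffices to bound the regret in the first $K$ visits to $x$. We split it into an exploitation part $R_{\rm s}$ and an exploration part $R_{\rm e}$. Constants in $O(\cdot)$ depend only on $\varepsilon,N,\Delta_{\min}$ and $w$.

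**Lemma 1.** $E[R_{\rm s}]\le3$.

*Proof.* Given the past, $\pi_s$ and the bets, the factor (4) has mean

$$1+P_a(v-u)(\pi_{s,\ell}+\Delta-\pi_{s,a}).$$

When the challenger is $a^*$, this is at most 1 by (2). Hence $E[W_{a^*}]\le1$ at every visit. Exploiting a wrong setting at visit $s$ requires $W_{a^*}\ge e^{c(s)}$. By Markov's inequality, $E[R_{\rm s}]\le\sum_s1/(s\ln^2(s+2))\le3$. ∎

**Lemma 2.** Let $\varepsilon>0$ and

$$Q=\{(p,q):0\le p\le1-\Delta_{\min},\ p+\Delta_{\min}\le q\le2\}.$$

For all $m$ beyond a threshold depending on $\varepsilon$ and $\Delta_{\min}$, every $(p,q)\in Q$ has a bet in $\mathcal E_m$ with

$$\eta\,\phi(p,q;u,v)>1,\qquad\eta<1/d(p,q)+\varepsilon.\tag{7}$$

*Proof.* First, $\sup_{0<u<1<v}\phi(p,q;u,v)\ge d(p,q)$. For $q<1$, take $v=(1-p)/(1-q)$ and let $u\downarrow p/q$. For $q\ge1$, let $v\to\infty$. So each point of $Q$ has a real triple with $\eta>0$ and $0<u<1<v$ that satisfies (7).

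Next, $1/d$ is continuous on $Q$, because $d\ge2\Delta_{\min}^2$ and $d(p,q)\to\infty$ uniformly as $q\uparrow1$. Hence (7) persists on a product of neighbourhoods of the point and of its triple. Finitely many of the point neighbourhoods cover $Q$. For large $m$, the grid $\mathcal E_m$ meets each of the corresponding triple neighbourhoods. ∎

Let $\zeta_a$ be the change of $\ln W_a$ during the campaign of level $m$. Define its *shortfall* as

$$D_m=\sum_{a\ne a^*}(L_m-\zeta_a)_+.$$

**Lemma 3.** For each $\varepsilon>0$ there is $m_0=m_0(\varepsilon,N,\Delta_{\min},w)$ such that the following holds for $m\ge m_0$. Conditionally on the history at its start, the campaign of level $m$ has expected regret at most $(\Gamma+\varepsilon)L_m$ and expected shortfall at most $\varepsilon L_m$.

*Proof.* *Step 1: the leader.* During the first $m$ visits, the success count of $a^*$ minus that of $a$ has increments in $[-1,1]$, with conditional mean at least $\Delta_{\min}/N$. The Azuma–Hoeffding inequality gives

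$$P(\ell\ne a^*)\le N\exp\big(-m\Delta_{\min}^2/(2N^2)\big).$$

The regret is always at most $m+n^2$, and $D_m\le N(L_m+n^2\ln m)$. Both bounds are polynomial in $m$. So the first $m$ visits and the event $\ell\ne a^*$ contribute $O(m)$ to either expectation. From now on, condition also on these visits and assume $\ell=a^*$.

*Step 2: one inequality for regret and evidence.* Fix a challenger $a$. Put $I_s=\sum_e\omega_s(e)I(e,\pi_s)$, and define $J_s$ and $\hat J_s$ analogously. Write $\langle\cdot\rangle$ for the average over all $n^2$ visits.

The block average $\langle\pi\rangle_i$ satisfies (2). Apply Lemma 2 with $\varepsilon'=\varepsilon/(2N)$, $p=\langle\pi_a\rangle_i$ and $q=\langle\pi_\ell\rangle_i+\Delta$. It gives a bet $e_i$ with $I(e_i,\langle\pi\rangle_i)\ge1$ and $J(e_i,\langle\pi\rangle_i)\le C_a(\langle\pi\rangle_i)+\varepsilon'$.

Since (6) holds for every loss sequence, we may compare with $e_i$ even though it is chosen in hindsight. As $\Lambda_{\theta_i}$ is affine,

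$$\begin{aligned}\langle\hat J\rangle_i+\theta_i(1-\langle\hat I\rangle_i)&\le\Lambda_{\theta_i}(e_i,\langle\hat\pi\rangle_i)+1/m\\&\le C_a(\langle\pi\rangle_i)+\varepsilon'+1/m+\xi_i,\end{aligned}\tag{8}$$

where $\xi_i=m^3\sum_{b\in\{a,\ell\}}|\langle\hat\pi_b-\pi_b\rangle_i|$. The terms $\hat\pi_{s,b}-\pi_{s,b}$ are martingale differences with second moment at most $m^{14}$. Therefore $E\xi_i\le2m^{10}/\sqrt n\le1/m$.

Applying (6) to the prices gives, for both $\theta=0$ and $\theta=m$,

$$\theta(1-\langle\hat I\rangle)\le\frac1n\sum_i\theta_i(1-\langle\hat I\rangle_i)+\frac1m.\tag{9}$$

The terms $\hat I_s-I_s$ and $\hat J_s-J_s$ are also martingale differences. By (5),

$$E\big[\,|\langle\hat J-J\rangle|+m|\langle\hat I-I\rangle|\,\big]\le m^{10}/n\le1/m.\tag{10}$$

Put $\bar C_a=\frac1n\sum_iC_a(\langle\pi\rangle_i)$. Average (8) over the blocks and use (9) and (10). This yields a random variable $\xi\ge0$ with $E\xi\le4/m$ such that

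$$\langle J\rangle+\theta(1-\langle I\rangle)\le\bar C_a+\varepsilon'+\xi\qquad\text{for }\theta\in\{0,m\}.\tag{11}$$

*Step 3: regret.* The expected regret from selecting $a$ in the blocks is $L_mE\langle J\rangle$. All challengers share the same blocks. So for $n\ge w$, allowing for the one exceptional block,

$$\sum_{a\ne a^*}\bar C_a=\frac1n\sum_iC(\langle\pi\rangle_i)\le\Gamma+\frac N{2n\Delta_{\min}}.$$

Take $\theta=0$ in (11) and sum over $a$. The expected regret in the blocks is at most $(\Gamma+\varepsilon/2+O(1/m))L_m$.

*Step 4: evidence.* Take $\theta=m$ in (11). Since $\langle J\rangle\ge0$, (3) gives $E(1-\langle I\rangle)_+=O(1/m)$.

For $|z|\le1/2$ we have $\ln(1+z)\ge z-z^2$. So, given the past and $\pi_s$, the mean of $\ln F$ is at least

$$\rho I_s-16\rho^2m^4\ge\rho(I_s-1/m).$$

The sum of the $n^2$ centred terms $\ln F$ has mean absolute value at most $n\ln m$. Therefore

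$$E(L_m-\zeta_a)_+\le L_m\big(E(1-\langle I\rangle)_++1/m\big)+n\ln m=O(L_m/m).$$

Sum over $a$, add the contribution from Step 1, and take $m_0$ large. ∎

**Lemma 4.** For $0<\varepsilon<1/4$,

$$E[R_{\rm e}]\le\frac{\Gamma+\varepsilon}{1-2\varepsilon}\,c(K)+O(1).$$

*Proof.* Let $\chi_m$ indicate that the campaign of level $m$ starts within the first $K$ visits. This is determined when the campaign starts. Put $V=\sum_m\chi_mL_m$, which is bounded for fixed $K$. Let $m'$ be the last level with $\chi_{m'}=1$.

When that campaign starts, the exploitation test fails for $a^*$. So some $a\ne a^*$ has $\ln W_a<c(K)$. Each earlier campaign added at least $L_m-D_m$ to $\ln W_a$. Hence

$$V-L_{m'}\le c(K)+\sum_m\chi_mD_m.$$

The levels are consecutive and $L_m=m^{42}$, so $L_{m'}\le\varepsilon V+O(1)$. Levels below $m_0$ contribute $O(1)$ to both shortfall and regret.

By Lemma 3, $E\sum_m\chi_mD_m\le\varepsilon EV+O(1)$, and therefore $(1-2\varepsilon)EV\le c(K)+O(1)$. The same lemma gives $E[R_{\rm e}]\le(\Gamma+\varepsilon)EV+O(1)$. ∎

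**Theorem 1.** Assume (2) and $0\le\Delta\le\Delta_{\min}$. Suppose each context $x$ has difficulty at most $\Gamma_x$ at scale $w$. For every $\varepsilon>0$ there is $B=B(\varepsilon,N,\Delta_{\min},w)$ such that, for all $K$,

$$E[R(K)]\le\sum_{x\in\mathcal X}\big[(\Gamma_x+\varepsilon)\ln K+B\big].\tag{12}$$

In particular, let $\mathcal S_x$ be compact sets of rate vectors satisfying (2). Uniformly over all environments with $\pi_k\in\mathcal S_{x_k}$,

$$E[R(K)]\le\Big(\sum_{x\in\mathcal X}\ \max_{\mu\in\operatorname{conv}\mathcal S_x}C(\mu)+o(1)\Big)\ln K.\tag{13}$$

The algorithm uses only $\mathcal A$ and $\Delta$.

*Proof.* Add Lemmas 1 and 4, and use $c(K)\le(1+\varepsilon)\ln K+O(1)$. Since $\Gamma\le N/(2\Delta_{\min})$, rescaling $\varepsilon$ gives the bracket in (12) for each context. Summing over contexts proves (12), and $w=1$ gives (13). ∎

We note three consequences.

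- If the gap of $a$ in context $x$ is always at least $\Delta_{x,a}\ge\Delta_{\min}$, then (3) bounds the coefficient by $\sum_x\sum_{a\ne a_x^*}1/(2\Delta_{x,a})$, already for $\Delta=0$. This is half the leading coefficient of [10].
- If $\Delta>0$, then (3) gives $C_a\le1/(8\Delta)$. The coefficient is then at most $|\mathcal X|(N-1)/(8\Delta)$.
- If the rates are periodic in the visits to $x$, with mean $\mu$, long averages converge uniformly to $\mu$. Context $x$ then contributes at most $C(\mu)$, however large the oscillations.

### 2.3. Optimality of the Coefficient

Fix $\Delta$ and a deterministic context sequence in which every context has positive lower frequency. Call a policy *consistent* if $E[R(K)]=o(K^\alpha)$ for all $\alpha>0$ on every stationary problem with unique best settings and gaps at least $\Delta$. Our policy is consistent by Theorem 1.

**Theorem 2.** For any nonempty compact sets $\mathcal S_x$ satisfying (2), there is an environment with this context sequence and $\pi_k\in\mathcal S_{x_k}$ in which every consistent policy has

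$$\liminf_{K\to\infty}\frac{E[R(K)]}{\ln K}\ge\sum_{x\in\mathcal X}\ \max_{\mu\in\operatorname{conv}\mathcal S_x}C(\mu).$$

*Proof.* Write a maximizer $\mu^x$ as a finite convex combination of points of $\mathcal S_x$. At each visit to $x$, draw $\pi_k$ independently with these weights. The law of the observations and the expected regret are those of the stationary problem $(\mu^x)_x$, so the classical argument applies.

Fix $x$ with $\mu^x_{a^*}+\Delta<1$, since other contexts contribute zero. Fix $a\ne a^*$ and $q\in(\mu^x_{a^*}+\Delta,1)$. Let $E'$ refer to the stationary problem with $\mu^x_a$ replaced by $q$. Let $N_{x,a}$ count the selections of $a$ in $x$ up to time $K$, and let $Z$ be their share of the visits to $x$. The change-of-measure inequality [18, (6) and (11)] states that

$$E[N_{x,a}]\,d(\mu^x_a,q)\ge(1-EZ)\ln\frac1{1-E'Z}-\ln2.$$

Consistency gives $EZ\to0$ and $1-E'Z\le K^{-1+o(1)}$. So the right side is at least $(1-o(1))\ln K$. Let $q\downarrow\mu^x_{a^*}+\Delta$, multiply by the gap of $a$, and sum over $x$ and $a$. ∎

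### 2.4. A Bound for Every Horizon

The constant $B$ is very large. When $\Delta>0$, we protect short horizons with a warm-up that combines Vogel's success-difference test [19] with randomized elimination as in [8].

In each context, keep counters $Z_{ab}=-Z_{ba}$, initially zero, and set $h(s)=1+\lfloor(\ln s)/\Delta\rfloor$. Call $a$ *active* at visit $s$ if $Z_{ba}<h(s)$ for all $b$. Select an active setting $a$ uniformly at random. For every other active $b$, add $2Y_s-1$ to $Z_{ab}$ and subtract it from $Z_{ba}$. If no setting is active, select any setting and update nothing.

**Lemma 5.** Under (2) with $0<\Delta\le\Delta_{\min}$, the expected regret of the warm-up over $K$ visits is at most

$$(N-1)\Big(\frac{\ln K}{2\Delta}+\frac12+H_K^{(2)}\Big).$$

*Proof.* Fix $a\ne a^*$. The counter $Z=Z_{a^*a}$ moves only when both settings are active. Let $P$ be their common selection probability and $\delta\ge\Delta$ their current gap. Then $Z$ rises by 1 with probability $P(1+\delta)$ and falls by 1 with probability $P(1-\delta)$.

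Since $\tanh\Delta\le\delta$, we have $(1+\delta)e^{-2\Delta}+(1-\delta)e^{2\Delta}\le2$. So $e^{-2\Delta Z}$ is a supermartingale. By Markov's inequality and a union bound, $a^*$ is inactive at visit $s$ with probability at most $(N-1)e^{-2\Delta h(s)}\le(N-1)s^{-2}$. Such visits cost at most $(N-1)H_K^{(2)}$.

When both settings are active, the conditional expected regret from $a$ is $P\delta$, which is half the drift of $Z$. The counter can rise only while $Z<h(s)$, so it never exceeds $h(K)$. These visits therefore cost at most $h(K)/2$ for each $a$. ∎

**Theorem 3.** Assume (2) and $0<\Delta\le\Delta_{\min}$. There is $s_0=s_0(N,\Delta)$ with the following property. In each context, run the warm-up for $s_0$ visits and then start the algorithm of Section 2.1 afresh. This policy satisfies (12) with $B+s_0$ in place of $B$, and hence (13). For every $K$ it also satisfies

$$E[R(K)]\le|\mathcal G||\mathcal T|(N-1)\Big(\frac12+\frac{\ln K}\Delta+H_K^{(2)}\Big).\tag{14}$$

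For $\Delta=\Delta_{\min}$, this is smaller than (1) term by term.

*Proof.* The warm-up costs at most $s_0$ per context, which gives the first claim.

Condition (2) also holds with $\Delta$ in place of $\Delta_{\min}$. Apply the single-context bound of Theorem 1 with this value, $w=1$, $\Gamma=(N-1)/(8\Delta)$ and $\varepsilon=1/8$. Over $K$ visits, the second phase costs at most $(N-1)\ln K/(4\Delta)+B'$, where $B'=B'(N,\Delta)$.

Choose $s_0$ so that $B'\le(N-1)\ln s_0/(4\Delta)$. If $K\le s_0$, the second phase does not start. Otherwise it costs at most $(N-1)\ln K/(2\Delta)$. Add Lemma 5 and sum over contexts. ∎

## 3. NUMERICAL RESULTS

Table 1 evaluates the proved coefficients of $\ln K$ for one context and two settings with gap $0.1$. The entries come from the formulas, not from simulation.

**Table 1.** Coefficient of $\ln K$ in the regret bound.

| Method | Rates $(0.2,0.1)$ | Rates $(0.9,0.8)$ | Arbitrary switching between them |
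|---|---|---|---|
| Bound (1), gap known | 800 | 800 | not covered |
| KL-UCB [3] | 2.7 | 2.3 | not covered |
| Tsallis-INF [10] | $\ge10$ | $\ge10$ | $\ge10$ |
| Proposed, $\Delta=0$ | 2.7 | 2.3 | 5.0 |
| Proposed, $\Delta=0.1$ | 0.9 | 0 | 1.2 |

By Theorem 2, the last two rows are optimal among consistent policies. Switching between two problems can thus be harder than either problem alone, so the convex hull in (13) is necessary.

The gain is larger when the gaps vary. Let the best rate be $1/2$. At each visit, let one other setting, chosen by the adversary, have rate $1/2-\delta$, and let the rest have rate 0. In any average of these vectors, at most one suboptimal setting has a gap below $1/4$. By (3), our coefficient is at most $1/(2\delta)+2(N-2)$. A bound that sums the reciprocals of each setting's smallest gap gives $(N-1)/\delta$.

## 4. CONCLUSIONS

With binary rewards and finitely many contexts, suppose drift leaves each best setting ahead by a fixed margin. To first order in $\ln K$, the optimal worst-case regret of consistent policies is then that of the hardest stationary mixture of the possible rates. One policy attains it without knowing those rates.

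The campaign lengths make this a proof of attainability rather than a practical design, and the explicit bound (14) needs a known positive margin. Unlike Tsallis-INF, the policy has no guarantee if the best setting changes. The optimal lower-order term under drift remains open.
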